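\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\LW}{\mathrm{LW}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tot}[1]{\lVert #1\rVert}
\newcommand{\anchor}{\textnormal{\textsc{Anchor}}}
\newcommand{\lowbid}{\textnormal{\textsc{LowBid}}}

\title{Truthful Auctions for Many Auto-bidders:\\ Near-Optimal Efficiency by Selling Queries Together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For value-maximizing auto-bidders with return-on-spend constraints, VCG has a price of anarchy (PoA) of 2. Mehta showed that a randomized truthful auction does better for two bidders, but that anonymous truthful auctions which sell each query separately lose this advantage as the number of bidders grows. We show that the trend reverses if the queries may be sold together. For $n$ bidders without budgets and any $\eps>0$, we give a truthful, prior-free auction that sees only the bids and has PoA at most $(1+\eps)\frac{n}{n-1}$. One bidder, chosen at random and announced in advance, receives a small free share and can otherwise win only the bundle of all queries. Apart from small perturbations, the rest of the auction is VCG. A pure equilibrium always exists. The bound holds for every exact coarse correlated equilibrium, and for revenue as well as welfare.

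A variant is anonymous and announces nothing. In markets where some bidder's total value is a sufficiently small multiple of $\eps/n$ times the optimum, it has PoA at most $1+\eps$ over pure equilibria in which nobody bids below value. Announced roles alone are not enough: a truthful per-query auction in which a lone bidder can win with certainty has PoA at least $5/4$.
\end{abstract}

\section{Introduction}
Many advertisers now leave their bidding to automated agents. The advertiser specifies a target cost per acquisition (tCPA) or a target return on ad spend (tROAS), and its agent buys as much value as it can while meeting the target on average. The allocation of ads is then determined by an equilibrium among these agents.

Truthful auctions remain attractive in this setting because they make the agent's task simple: it is optimal to bid a fixed multiple of the value on every query~\cite{ABM19}. They are no longer efficient, however. An agent that wins some queries cheaply uses the savings to take other queries from advertisers who value them more. As a result, the price of anarchy (PoA) of VCG is 2~\cite{ABM19}. A first-price auction leaves no such savings, and it is fully efficient if the agents are forced to bid uniformly~\cite{DMMZ21}. But uniform bids are not optimal there, and with optimal bids its PoA is also 2~\cite{LMP23,DMMZZ24}.

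Mehta~\cite{Mehta22} asked whether a truthful auction that sees nothing but the bids can do better. For two bidders he gave a randomized auction with a PoA of about 1.896. For many bidders he showed that an anonymous truthful auction has approximate equilibria whose welfare tends to half of the optimum. His model runs a separate auction for each query, whereas the constraint that causes the inefficiency ties all of a bidder's queries together. We therefore ask: \emph{Does a truthful auction that sees only the bids have to lose a constant fraction of the welfare, even if it may sell the queries together?}

\subsection{Results}
The answer is no. We introduce a truthful auction $\anchor(a,\eps)$ in which one bidder $a$, the \emph{anchor}, competes for the bundle of all queries against the other bidders combined. We show ({\bf Theorem~\ref{thm:main}}) that it has a pure equilibrium in uniform bids, and that every coarse correlated equilibrium, with arbitrary bids, satisfies
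\[
\text{welfare}\ \ge\ \text{revenue}\ \ge\ (1-3\eps)\,\OPT_{-a}.
\]
Here $\OPT_{-a}$ is the optimal welfare without the anchor. If the anchor is drawn uniformly from the $n$ bidders and announced before they bid, then
\[
\mathrm{PoA}\ \le\ \frac{1}{1-3\eps}\cdot\frac{n}{n-1}.
\]
For small $\eps$ this is about $3/2$ with three bidders, and it approaches 1 as $n$ grows. It gives no improvement for two bidders. The factor $\frac n{n-1}$ is tight for our auction ({\bf Theorem~\ref{thm:tight}}). It disappears if the platform recruits one extra auto-bidder, with any positive value, to be the anchor. The theorem allows multiple slots and exclusion constraints between advertisers.

The guarantee extends beyond a static equilibrium in two ways. It holds on average over time under a standard feedback dynamic, whether or not the dynamic converges, provided the anchor adjusts its bid fast enough ({\bf Theorem~\ref{thm:dynamics}}). It also holds when single-slot queries with bounded values arrive i.i.d.\ and are sold in batches of polynomial size ({\bf Theorem~\ref{thm:batch}}).

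We then remove the announced role. The auction $\lowbid(\eps)$ is truthful and anonymous, and it lets the lowest total bid set a reserve price for the whole market. Suppose that some bidder's value for all the queries together is at most $\frac{\eps}{4n}\OPT$. Then every pure equilibrium in which nobody bids below value has revenue at least $(1-7\eps)\OPT$, and such an equilibrium exists ({\bf Theorem~\ref{thm:anon}}). We give no guarantee for $\lowbid$ without such a bidder, and we do not claim that it runs in polynomial time.

Finally, announced roles do not suffice on their own. If the queries are sold separately by truthful auctions in which a lone bidder can win with certainty, then the PoA is at least $5/4$ for every $n\ge2$ ({\bf Theorem~\ref{thm:lower}}).

These results concern a stylized model, with no budgets and no cap on bids. Our equilibria are exact, so the anchor takes even a tiny gain in value when it can afford to. This need not happen in the additive approximate equilibria used for the lower bound of~\cite{Mehta22}. As usual, a deviating bidder treats the other bids as fixed. A bidder who anticipated the anchor's reaction would face roughly first-price payments, and we do not analyze that game. We also do not know whether a loss of order $1/n$ is necessary.

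\subsection{Related Work}
The closest work is that of Mehta~\cite{Mehta22}, described above. Liaw, Mehta and Perlroth~\cite{LMP23} obtained a PoA of 1.8 for two bidders with a non-truthful auction, and extended the many-bidder lower bound to a class of non-truthful per-query auctions. Designing a randomized mechanism with PoA below 2 for more bidders is listed as open in~\cite{survey,AGPS26a}. Nguyen~\cite{Nguyen26} reports a PoA of $1+O(1/n)$ for pure equilibria of a proportional mechanism with modified payments, which is not truthful. Truthful auctions can approach full efficiency if they are given accurate signals of the values, for use as boosts or reserves~\cite{DMMZ21,BDMMZ21}. We know of no earlier truthful auction that uses only the bids and has a PoA bounded away from 2 for all large $n$. Mehta and Perlroth~\cite{MP23} study an auctioneer who can change its rules after seeing the bids. Our rules are fixed in advance.

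Several of our ingredients come from elsewhere. The outcome we aim for is that of a first-price auction with uniform bids~\cite{DMMZ21}. Making every participant pivotal is the idea behind provision-point mechanisms for public goods~\cite{BL89}; Segal~\cite{Segal99} discusses such schemes and their sensitivity to noise. VCG over a restricted range of outcomes is studied in~\cite{NR07}, and VCG with a preference for the grand bundle in~\cite{JMM07}. We use a random posted price to make incentives strict~\cite{BDM64}, and small random bid perturbations to obtain continuity~\cite{Borgs07}. The statement about one extra bidder is in the spirit of~\cite{BK96}. The new step is to have an auto-bidder locate the provision point by optimizing its own objective.

The feedback dynamic in Section~\ref{sec:dynamics} is that of Paes Leme et al.~\cite{PPSSZ24}. In second-price auctions it can oscillate or be chaotic~\cite{PPSSZ24,AGPS26b}.

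\section{Preliminaries}

\subsection{Auto-bidding with return-on-spend constraints}
There is a set $A$ of $n\ge2$ bidders and a finite set $Q$ of queries. Bidder $i$ has value $v_{ij}\ge0$ for query $j$. Its target and click-through rates are absorbed into these values, so its constraint is that expected spend must not exceed expected value. For a nonnegative vector $z$ we write $\tot z=\sum_jz_j$. We assume that $\tot{v_i}>0$ for every bidder.

An outcome is a matrix $x$ in a known finite set $X\subseteq[0,1]^{A\times Q}$, and is worth $v_i\cdot x_i$ to bidder $i$. We require two properties.
\begin{itemize}
\item[(X1)] Replacing a bidder's row by zero keeps an outcome in $X$.
\item[(X2)] For every $i\in A$ and $S\subseteq Q$, the set $X$ contains the outcome in which $x_i$ is the indicator vector of $S$ and all other rows are zero.
\end{itemize}
Single-slot queries satisfy these conditions. So do position auctions with the top slot normalized to 1, with or without exclusions between advertisers.

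An auction maps a bid matrix $b\in\mathbb R_{\ge0}^{A\times Q}$ to a random outcome and payments. Let $x_i(b)$ and $p_i(b)$ be the expected allocation and payment of bidder $i$. The auction is \emph{truthful} if $0\le p_i(b)\le b_i\cdot x_i(b)$ and
\[
b_i\cdot x_i(b)-p_i(b)\ \ge\ b_i\cdot x_i(b_i',b_{-i})-p_i(b_i',b_{-i})\qquad\text{for all } i,\ b,\ b_i'.
\]
This condition covers simultaneous misreports on any number of queries. The \emph{value} of bidder $i$ is $V_i(b)=v_i\cdot x_i(b)$, and its \emph{slack} is $s_i(b)=V_i(b)-p_i(b)$. A strategy is \emph{feasible} if its expected slack is nonnegative.\medskip

\noindent{\bf Equilibrium.} We allow arbitrary bids and correlated randomization.
\begin{definition}
A distribution $\sigma$ over bid matrices is a \emph{(coarse correlated) equilibrium} if, for every bidder $i$, we have $\E_\sigma s_i(b)\ge0$, and every $b_i'$ with $\E_\sigma s_i(b_i',b_{-i})\ge0$ satisfies $\E_\sigma V_i(b_i',b_{-i})\le\E_\sigma V_i(b)$. The equilibrium is \emph{pure} if $\sigma$ is a point mass.
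\end{definition}

\noindent{\bf Bidding formula.} A bid is \emph{uniform} if $b_i=\mu_iv_i$ for a multiplier $\mu_i$. We use the optimality of uniform bids~\cite{ABM19} in the following form.
\begin{lemma}\label{lem:uniform}
Fix a truthful auction, a bidder $i$, and a distribution $\sigma$ with $\E_\sigma s_i(b)\ge0$. Suppose that $\mu>1$ and $\E_\sigma s_i(\mu v_i,b_{-i})=0$. Then $\E_\sigma V_i(b)\le\E_\sigma V_i(\mu v_i,b_{-i})$. If equality holds, then almost surely $b_i$ maximizes $\mu V_i(\cdot,b_{-i})-p_i(\cdot,b_{-i})$.
\end{lemma}
\begin{proof}
By truthfulness, $\mu v_i$ maximizes $\mu V_i-p_i$ against every $b_{-i}$. Hence
\[
(\mu-1)\E V_i(b)\le\E[\mu V_i(b)-p_i(b)]\le\E[\mu V_i(\mu v_i,b_{-i})-p_i(\mu v_i,b_{-i})]=(\mu-1)\E V_i(\mu v_i,b_{-i}).
\]
The second inequality holds pointwise. If the two ends are equal, it is an equality almost surely.
\end{proof}

\noindent{\bf Liquid Welfare.} Without budgets, the liquid welfare is $\LW(\sigma)=\sum_i\E_\sigma V_i(b)$. The revenue is $\Rev(\sigma)=\sum_i\E_\sigma p_i(b)$. Let $\OPT=\max_{x\in X}\sum_iv_i\cdot x_i$, and let $\OPT_{-a}$ be the same maximum with bidder $a$ left out of the sum. Whenever all bidders are feasible,
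\begin{equation}\label{eq:rev}
\Rev\ \le\ \LW\ \le\ \OPT.
\end{equation}

\noindent{\bf Price of Anarchy.} The platform may draw a random seed $\omega$, independently of the values, and announce it before the bidding. All other coins are flipped after the bids are in. The PoA is
\[
\sup_{\text{instances}}\ \frac{\OPT}{\E_\omega\big[\inf_\sigma\LW(\sigma)\big]},
\]
where $\sigma$ ranges over the equilibria for seed $\omega$. Thus the worst equilibrium is chosen after the seed is known. Without a seed this is the usual definition.

\subsection{Auction $\anchor(a,\eps)$}
Throughout the paper,
\[
0<\eps\le\frac18\qquad\text{and}\qquad\delta=\frac{\eps}{8n}.
\]
To \emph{perturb} an auction, draw independent weights $\theta_i$ uniformly from $[1,1+\delta]$, run the auction on the bids $b_i^\theta=\theta_ib_i$, and divide the payment of bidder $i$ by $\theta_i$.

\begin{lemma}\label{lem:perturb}
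Perturbing a truthful auction keeps it truthful. Moreover, for each fixed $b$, the expected allocations and payments at the bids $(\mu_ib_i)_{i\in A}$ are continuous in $\mu\in(0,\infty)^A$.
\end{lemma}
\begin{proof}
For fixed $\theta$, the utility of type $b_i$ is $1/\theta_i$ times the utility of type $\theta_ib_i$ in the original auction. This gives truthfulness. For continuity, put $z_i=\theta_i\mu_i$. The original allocations and payments are locally bounded functions of $z$, and $1/\theta_i=\mu_i/z_i$. The vector $z$ is uniform on a box whose corners vary continuously with $\mu$, so the expectations are continuous.
\end{proof}

\begin{definition}\label{def:anchor}
Given a bidder $a$, the auction $\anchor(a,\eps)$ collects the bids and runs one of three branches.
\begin{itemize}
\item {\bf Free share}, with probability $\eps$. Bidder $a$ receives all queries and pays nothing.
\item {\bf Posted price}, with probability $\eps$. Choose a bidder $i\ne a$ uniformly, and a price $\xi>0$ with $\Pr[\xi>z]=(1+z)^{-1/2}$. Bidder $i$ receives each query $j$ with $b_{ij}>\xi$ and pays $\xi$ for it.
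\item {\bf Main auction}, with probability $1-2\eps$. Run perturbed VCG over the range consisting of the outcomes with $x_a=0$ and the one outcome in which $a$ alone receives all queries.
\end{itemize}
\end{definition}
VCG chooses an outcome $x$ in the range that maximizes $\sum_kb_k\cdot x_k$. It charges bidder $i$ the amount $\max_y\sum_{k\ne i}b_k\cdot y_k-\sum_{k\ne i}b_k\cdot x_k$, where $y$ runs over the same range. Each branch is truthful for every realization of the coins, so $\anchor$ is truthful. It needs only the welfare maximizations required by ordinary VCG among the bidders other than $a$.

The continuity in Lemma~\ref{lem:perturb} also holds in the first two branches. In the posted-price branch, the chosen bidder's expected payment for a query on which it bids $z$ is
\begin{equation}\label{eq:posted}
\E[\xi\,\mathbf 1\{\xi<z\}]=\sqrt{1+z}-2+\frac1{\sqrt{1+z}}\ \ge\ \sqrt z-2.
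\end{equation}
We write
\[
R=\tot{b_a}\qquad\text{and}\qquad W=\max_{x\in X}\sum_{i\ne a}b_i\cdot x_i
\]
for the anchor's bid on the bundle and the best combined bid of the others.

\section{A price of anarchy close to 1 with many bidders}

\subsection{Techniques and Intuition}
Ignore the perturbation and the posted price, and suppose that $R\le W$. The anchor loses, and each other bidder pays the larger of its ordinary VCG payment and
\[
b_i\cdot x_i-(W-R).
\]
So if $R$ is just below $W$, every winner pays almost its full bid. Truthfulness is preserved because a winner who shades its bids by more than $W-R$ in total hands everything to the anchor.

The auctioneer cannot truthfully set such a reserve itself, since $W$ depends on the bids of the bidders who pay it. But the anchor's own optimization drives $R$ up to $W$. Its free share gives it slack. The only way to turn this slack into value is to win the bundle with some probability, and for that it must match $W$. This is true however small its values are, since small values only reduce the probability it can afford.

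The revenue is then about $W$, whoever wins. Auto-bidders bid at least their values, so $W\ge\OPT_{-a}$. Their constraints make revenue a lower bound on welfare.

Consider the usual bad example for VCG, with values $(1,\eta)$ and $(0,1)$ for a small $\eta>0$. Bidder 1 uses a multiplier of about $1/\eta$, obtains the first query for free, and spends the savings on the second. If we add an anchor, it raises its bid to about $1/\eta$. Bidder 1 now pays about $1/\eta$, which it cannot afford. With an anchor of small value, the new equilibrium has both multipliers near 1 and $R$ near 2, and each query almost always goes to the right bidder.

The perturbation lets the anchor buy the bundle with an arbitrarily small probability. The posted price makes the best responses of the other bidders unique. This rules out equilibria in which they underbid or make $W$ random.

\subsection{Three lemmas}
The first lemma says that a bidder with a free share always buys something more.

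\begin{lemma}\label{lem:gift}
Consider a mixture of truthful auctions with the continuity property of Lemma~\ref{lem:perturb}. Suppose that one branch gives all queries to bidder $i$ for free, contributing $g>0$ to its expected value. Fix $b_{-i}$, and suppose that some bid gives bidder $i$ a value above $g$. If a random bid $b_i$ is feasible and no feasible fixed bid has a larger expected value, then $V_i(b_i,b_{-i})>g$ almost surely.
\end{lemma}
\begin{proof}
Let $V(\mu)$ and $p(\mu)$ be the value and payment at the bid $\mu v_i$. Since the other branches are truthful,
\begin{equation}\label{eq:ir}
p(\mu)\le\mu\,(V(\mu)-g).
\end{equation}
In particular, the slack at $\mu=1$ is at least $g$.

Suppose first that the slack is positive for all $\mu\ge1$. For any bid $b_i'$, truthfulness gives $V(\mu)\ge V_i(b_i',b_{-i})-p_i(b_i',b_{-i})/\mu$. So feasible bids approach the supremum of the value over all bids. The random bid must then attain this supremum almost surely, and the supremum exceeds $g$.

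Otherwise, by continuity, the slack is zero at some $\mu>1$. Then $p(\mu)=V(\mu)>0$, so $V(\mu)>g$ by~\eqref{eq:ir}. Choose $\mu'<\mu$ with $V(\mu')>g$. Using~\eqref{eq:ir} again,
\[
\mu V(\mu')-p(\mu')\ \ge\ \mu g+(\mu-\mu')(V(\mu')-g)\ >\ \mu g.
\]
By Lemma~\ref{lem:uniform}, $b_i$ almost surely maximizes $\mu V_i-p_i$. The maximum exceeds $\mu g$ and payments are nonnegative, so $V_i>g$ almost surely.
\end{proof}

The second lemma quantifies the effect of a close bundle bid.

\begin{lemma}\label{lem:revenue}
Let $0\le\gamma<1$. If $R\ge(1-\gamma)W$, then for every $\theta$ the main auction of $\anchor$ collects at least $(1-n(\gamma+\delta))W$.
\end{lemma}
\begin{proof}
We may assume that $n(\gamma+\delta)<1$. Let $W_\theta\in[W,(1+\delta)W]$ be the best combined perturbed bid of the bidders other than $a$. If the anchor wins, it pays $W_\theta/\theta_a\ge(1-\delta)W$.

Otherwise, let $x$ be the outcome and $\pi_i$ the payment of bidder $i$. Giving everything to the anchor is in the range, and $\theta_aR\ge(1-\gamma-\delta)W_\theta$. So for each $i\ne a$,
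\[
\theta_i\pi_i\ \ge\ \theta_aR-(W_\theta-b_i^\theta\cdot x_i)\ \ge\ b_i^\theta\cdot x_i-(\gamma+\delta)W_\theta.
\]
Summing over these $n-1$ bidders gives
\[
\sum_i\pi_i\ \ge\ \frac{1-(n-1)(\gamma+\delta)}{1+\delta}\,W_\theta\ \ge\ (1-n(\gamma+\delta))W.\qedhere
\]
\end{proof}

The third lemma will give existence. Write $s_i(\mu)$ for the slack at the uniform bids $(\mu_kv_k)_{k\in A}$.

\begin{lemma}\label{lem:fixed}
Suppose that each $s_i(\mu)$ is continuous, and positive whenever $\mu_i=1$. For any caps $M_i>1$, there are multipliers $\mu_i\in(1,M_i]$ such that $s_i(\mu)\ge0$ for all $i$, with equality whenever $\mu_i<M_i$.
\end{lemma}
\begin{proof}
On $\prod_i[1,M_i]$, map each $\mu_i$ to the point of $[1,M_i]$ nearest to $\mu_i+s_i(\mu)$. This map has a fixed point by Brouwer's theorem, and every fixed point has the stated properties.
\end{proof}

\subsection{Bounding the PoA}

\begin{theorem}\label{thm:main}
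On every instance and for every bidder $a$, the auction $\anchor(a,\eps)$ has a pure equilibrium in uniform bids. Every coarse correlated equilibrium $\sigma$ satisfies
\[
\LW(\sigma)\ \ge\ \Rev(\sigma)\ \ge\ (1-3\eps)\,\OPT_{-a}.
\]
If $a$ is drawn uniformly at random and announced, the PoA is at most $\frac{1}{1-3\eps}\cdot\frac n{n-1}$.
\end{theorem}
\begin{proof}
{\bf Existence.} At multiplier 1, a bidder has nonnegative slack in every branch. The slack is positive in the free-share branch for the anchor, and in the posted-price branch for the others.

For $i\ne a$, the value is at most $\tot{v_i}$, while by~\eqref{eq:posted} the payment tends to infinity with $\mu_i$. So we can choose $M_i>1$ such that the slack at $M_i$ is negative, whatever the other bids are. Then choose $M_a>1$ such that $M_a\tot{v_a}>(1+\delta)\sum_{i\ne a}M_i\tot{v_i}$, and apply Lemma~\ref{lem:fixed}.

A bidder below its cap has zero slack and a multiplier above 1, so it is best responding by Lemma~\ref{lem:uniform}. Only the anchor can be at its cap. In that case it is feasible and always wins the main auction, so it has the largest possible value. Thus we have a pure equilibrium.\medskip

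\noindent{\bf The bids of the other bidders.} Now let $\sigma$ be any equilibrium, and let $i\ne a$. The function $\mu\mapsto\E_\sigma s_i(\mu v_i,b_{-i})$ is continuous, by dominated convergence. It is positive at 1 and negative at $M_i$, so it vanishes at some $\mu_i>1$. The bid $\mu_iv_i$ is a feasible deviation, so equality holds in Lemma~\ref{lem:uniform}. Hence $b_i$ almost surely maximizes $\mu_iV_i-p_i$.

The bid $\mu_iv_i$ maximizes this expression in every branch. In the posted-price branch it is the only maximizer, because $\xi$ has a positive density on $(0,\infty)$. Therefore $b_i=\mu_iv_i$ almost surely. In particular, $W$ is deterministic and
\begin{equation}\label{eq:W}
W\ \ge\ \OPT_{-a}.
\end{equation}

\noindent{\bf The bid of the anchor.} The anchor faces fixed bids, and it can win the main auction by bidding enough. By Lemma~\ref{lem:gift}, almost every bid that it uses wins the main auction with positive probability. Such a bid satisfies $(1+\delta)R\ge W$, and hence $R\ge(1-\delta)W$.\medskip

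\noindent{\bf Bounding the welfare.} By~\eqref{eq:rev}, \eqref{eq:W} and Lemma~\ref{lem:revenue} with $\gamma=\delta$,
\[
\LW(\sigma)\ \ge\ \Rev(\sigma)\ \ge\ (1-2\eps)(1-2n\delta)W\ \ge\ (1-3\eps)\OPT_{-a}.
\]
Finally, if $x^*$ is an optimal outcome, then $\OPT_{-a}\ge\OPT-v_a\cdot x_a^*$. The average of the right-hand side over $a$ is $(1-\frac1n)\OPT$.
\end{proof}

The last step uses little about the bidders. It applies to any bid matrix at which everyone is feasible, the bidders other than $a$ bid at least their values, and the anchor spends a positive amount. For example, the other bidders could be any mix of auto-bidders and truthful profit maximizers.

\subsection{A tight example}
\begin{theorem}\label{thm:tight}
However the anchor is chosen, the PoA of $\anchor$ is at least $\frac n{n-1}$.
\end{theorem}
\begin{proof}
Take $n$ single-slot queries, where bidder $i$ has value 1 for query $i$ and 0 for the rest. Then $\OPT=n$. Every outcome of the auction serves either the anchor alone or only other bidders, so its welfare is at most $n-1$.
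\end{proof}

\section{Beyond a static equilibrium}
The proof above needs $R$ to stay close to $W$. We now give two settings in which this happens even though $W$ varies.

\subsection{Feedback dynamics}\label{sec:dynamics}
Following~\cite{PPSSZ24}, suppose that each bidder observes only its own slack and adjusts its multiplier in continuous time according to
\[
\frac{d\mu_i}{dt}=\kappa_i\,s_i(\mu),\qquad \mu_i(0)\ge1,
\]
where $\kappa_i>0$ is its rate of adjustment.

\begin{theorem}\label{thm:dynamics}
Suppose that $\eps\kappa_a\tot{v_a}^2>\sum_{i\ne a}\kappa_i\tot{v_i}^2$. Along every solution of these equations under $\anchor(a,\eps)$,
\[
\liminf_{T\to\infty}\ \frac1T\int_0^T\LW(\mu(t))\,dt\ \ge\ (1-3\eps)\OPT_{-a}.
\]
\end{theorem}
\begin{proof}
Since $s_i>0$ when $\mu_i=1$, all multipliers stay at least 1. Hence $W\ge\OPT_{-a}$ at all times, and
\begin{equation}\label{eq:slack}
\int_0^Ts_i\,dt=\frac{\mu_i(T)-\mu_i(0)}{\kappa_i}\ \ge\ -\frac{\mu_i(0)}{\kappa_i}.
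\end{equation}
The function $f(t)=W(t)-(1+\delta)R(t)$ is locally Lipschitz. Since $s_i\le\tot{v_i}$, the quantity $W$ grows at rate at most $\sum_{i\ne a}\kappa_i\tot{v_i}^2$. When $f>0$, the anchor receives only its free share, so $R$ grows at rate $\eps\kappa_a\tot{v_a}^2$. Thus $f$ decreases at a rate bounded away from zero whenever it is positive. It follows that $f\le0$ from some time onwards. From that time the revenue is at least $(1-3\eps)\OPT_{-a}$, by Lemma~\ref{lem:revenue}. By~\eqref{eq:slack}, cumulative welfare is at least cumulative revenue minus a constant.
\end{proof}

We make no claim about these dynamics when the anchor is slow.

\subsection{Random batches}
Suppose that single-slot queries are sold in batches of $N$. Their value vectors are i.i.d.\ from a distribution with finite support, with arbitrary correlation between bidders. Let $m_i=\E v_{ij}$, and suppose that for some $H,\Lambda\ge1$,
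\[
v_{ij}\le Hm_i\qquad\text{and}\qquad1/\Lambda\le m_i\le\Lambda.
\]
Bidders choose multipliers $\mu_i\ge1$ before the batch is drawn. Values, payments and $\OPT_{-a}$ are now expectations over the batch. An equilibrium is a profile of feasible multipliers from which no bidder has a feasible change that increases its value.

\begin{theorem}\label{thm:batch}
There is an absolute constant $C$ such that, if $N\ge CHn^2\eps^{-2}\log(nH\Lambda/\eps)$, then running $\anchor(a,\eps)$ on each batch has an equilibrium, and every equilibrium has $\LW\ge\Rev\ge(1-3\eps)\OPT_{-a}$.
\end{theorem}
\begin{proof}
The existence proof of Theorem~\ref{thm:main} applies after taking expectations. Since the support is finite, we can choose the anchor's cap so that at the cap it wins every batch that it values.

Fix an equilibrium, and put $w=\E W$, $r=\E R$ and $D=H(2+n\Lambda/\eps)^2$.\medskip

\noindent{\bf Bounding the bids.} For $i\ne a$, feasibility and~\eqref{eq:posted} give $\frac\eps n(\E\sqrt{\mu_iv_{ij}}-2)\le m_i$. Also $\E\sqrt{v_{ij}}\ge\sqrt{m_i/H}$. Hence $\mu_im_i\le D$, and $w\le NnD$.\medskip

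\noindent{\bf Concentration.} Both $W$ and $R$ are sums of $N$ i.i.d.\ nonnegative terms, each at most $H$ times its mean. For $W$, this is because $\max_{i\ne a}\mu_iv_{ij}\le H\max_{i\ne a}\mu_im_i\le Hw/N$. Let $G$ be the event that $|W-w|\le\delta w$ and $|R-r|\le\delta r$. By the Chernoff bound, for large enough $C$,
\[
\beta:=1-\Pr[G]\ \le\ 4e^{-\delta^2N/(3H)}\ <\ \frac{\eps}{\Lambda HnD}\ \le\ \frac\eps8.
\]

\noindent{\bf The bid of the anchor.} We claim that $(1+\delta)^2r\ge(1-\delta)w$. Suppose not. Then the anchor never wins the main auction on $G$, so a large enough multiplier would give it more value.

Its slack must then be zero. Indeed, by truthfulness its value is nondecreasing in the multiplier, and two multipliers with the same value have the same payment. If its slack were positive, it could move to the largest multiplier with its current value and then go slightly higher. By continuity this would be feasible, and it would increase the value.

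So the anchor pays at least the value of its free share, which is at least $\eps N/\Lambda$. But it pays only outside $G$, and then at most $R\le Hr\le Hw$. Its expected payment is therefore at most $\beta HNnD<\eps N/\Lambda$. This contradiction proves the claim.\medskip

\noindent{\bf Bounding the revenue.} On $G$, the claim gives $R\ge\frac{(1-\delta)^2}{(1+\delta)^3}W\ge(1-5\delta)W$. Since $w\ge\OPT_{-a}$, Lemma~\ref{lem:revenue} yields
\[
\Rev\ \ge\ (1-2\eps)(1-\beta)(1-6n\delta)(1-\delta)\,w\ \ge\ (1-3\eps)\OPT_{-a}.\qedhere
\]
\end{proof}

\section{An anonymous auction for markets with a small bidder}

\subsection{Intuition}
We return to a fixed instance and let the bids decide who the anchor is. The lowest total bid, multiplied by a large constant, becomes a reserve price for the whole market. A small charge for each bidder served keeps the lowest bidder out of the main auction. That bidder can use its slack only on a side offer, priced so that accepting it brings the reserve close to the combined bid of the others.

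The danger is that the reserve is too high and nothing is sold. A bidder with very small values prevents this. It cannot afford to accept the side offer with certainty, so its bid stays just below the level at which the market would close.

\subsection{Auction $\lowbid(\eps)$}
Let $K=n/\eps$. An outcome \emph{serves} the bidders whose rows are nonzero. Put $c(0)=0$, and put $c(x)=K+2k$ if $x$ serves $k\ge1$ bidders. Thus $K\le c(x)\le(1+2\eps)K$ for $x\ne0$. Write $b\cdot x=\sum_ib_i\cdot x_i$, and define
\[
\Phi_r(b)=\max_{x\in X}\big(b\cdot x-r\,c(x)\big),\qquad
\tau(b)=\max_{x\in X,\ x\ne0}\frac{b\cdot x}{c(x)},\qquad
\rho(b)=\min_i\tot{b_i}.
\]
Then $\Phi_r(b)\ge0$, with strict inequality exactly when $r<\tau(b)$. As an argument of $\Phi_r$ or $\tau$, the symbol $b_{-i}$ means $b$ with row $i$ set to zero.

\begin{definition}
The auction $\lowbid(\eps)$ is the perturbed version of the following auction.
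\begin{itemize}
\item {\bf Free share}, with probability $\eps$. A uniformly random bidder receives all queries for free.
\item {\bf Side offer}, with probability $\eps$. A uniformly random bidder $i$ is offered all queries at the total price $(1-2\delta)\tau(b_{-i})$. It buys if $\tot{b_i}$ is at least this price.
\item {\bf Main auction}, with probability $1-2\eps$. Set $r=\rho(b)$ and choose $x$ to maximize $b\cdot x-r\,c(x)$. Break ties in favor of serving fewer bidders, and then uniformly. Bidder $i$ pays $b_i\cdot x_i-\Phi_r(b)+\Phi_r(b_{-i})$.
\end{itemize}
\end{definition}
The rules do not refer to the names of the bidders, and there is no announced seed.

\begin{lemma}\label{lem:lowbid}
$\lowbid(\eps)$ is truthful. In its unperturbed main auction, an unserved bidder pays 0 and a served bidder pays between $2r$ and $b_i\cdot x_i$.
\end{lemma}
\begin{proof}
First hold $r\ge0$ fixed. The main auction is then VCG with a seller's cost $r\,c(x)$, so truthful reporting is optimal. We have $\Phi_r(b_{-i})\le\Phi_r(b)$, with equality if $i$ is unserved. If $i$ is served, deleting its row shows that $\Phi_r(b_{-i})\ge\Phi_r(b)-b_i\cdot x_i+2r$. This proves the payment bounds for every fixed $r$. In particular, a bidder with $\tot{b_i}<2r$ is not served. By the tie-breaking rule, neither is a bidder with $b_i=0$.

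Now let $r_i=\min_{k\ne i}\tot{b_k}$, which does not depend on $b_i$. If $\tot{b_i}\ge r_i$, then $\rho(b)=r_i$. If $\tot{b_i}<r_i$, then bidder $i$ is unserved and pays nothing, both for $r=\rho(b)$ and for $r=r_i$. So bidder $i$ is always treated as in the auction with the fixed parameter $r_i$, and the main auction is truthful. The other two branches are offers at prices that do not depend on the bidder's own bid. Lemma~\ref{lem:perturb} completes the proof.
\end{proof}

\subsection{Bounding the PoA}
\begin{theorem}\label{thm:anon}
On every instance, $\lowbid(\eps)$ has a pure equilibrium in uniform bids with all multipliers above 1. If some bidder $t$ has $\tot{v_t}\le\frac{\eps}{4n}\OPT$, then every pure equilibrium $b$ with $b_{ij}\ge v_{ij}$ for all $i,j$ satisfies
\[
\LW\ \ge\ \Rev\ \ge\ (1-7\eps)\OPT.
\]
\end{theorem}
\begin{proof}
Consider any bids $b\ge v$. Let $\ell$ be a bidder attaining $\rho=\rho(b)>0$, and put $\rho_\theta=\rho(b^\theta)\in[\rho,(1+\delta)\rho]$. Since $\tot{b_\ell^\theta}<2\rho_\theta$, bidder $\ell$ is never served in the main auction. If it accepts the side offer for some $\theta$, then $(1+\delta)\rho\ge(1-2\delta)\tau(b_{-\ell})$, and hence
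\begin{equation}\label{eq:low}
\rho\ \ge\ (1-3\delta)\,\tau(b_{-\ell}).
\end{equation}
We also use two bounds on the perturbed payments. A bidder served in the main auction pays at least $2\rho/(1+\delta)\ge\rho$. A bidder $i$ who accepts the side offer pays at least $(1-3\delta)\tau(b_{-i})$.\medskip

\noindent{\bf Existence.} The free share makes the slack positive at multiplier 1. Apply Lemma~\ref{lem:fixed} with a common cap $M$. All bidders are then feasible, so $\Rev\le\OPT$.

Fix $\theta$. If the main auction serves somebody, it collects at least $\rho$. Otherwise $\rho_\theta\ge\tau(b^\theta)$, so every bidder accepts the side offer. By (X2) we have $\tau(b_{-i})\ge\rho/(K+2)$, so the side offer collects at least $\rho/(2K)$. Hence $\Rev\ge\eps\rho/(2K)$, and $\rho$ is bounded independently of $M$.

For large $M$, bidder $\ell$ is therefore below its cap and has zero slack. It pays a positive amount, so~\eqref{eq:low} holds. By (X2), every other bidder has $\tot{b_i}\le(K+2)\tau(b_{-\ell})\le2(K+2)\rho$. This is also bounded independently of $M$. So for large $M$ nobody is at the cap, and Lemma~\ref{lem:uniform} shows that we have an equilibrium.\medskip

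\noindent{\bf The reserve is high.} Now let $b\ge v$ be any pure equilibrium. By Lemma~\ref{lem:gift}, bidder $\ell$ obtains more than its free share, so~\eqref{eq:low} holds. Evaluating $b_{-\ell}$ at an optimal outcome gives $(K+2n)\tau(b_{-\ell})\ge\OPT-\rho$. Thus $(K+2n+1)\rho\ge(1-3\delta)\OPT$, and
\begin{equation}\label{eq:high}
K\rho\ \ge\ \frac{1-3\delta}{1+3\eps}\,\OPT\ \ge\ (1-4\eps)\OPT\ \ge\ \frac{\OPT}{2}.
\end{equation}

\noindent{\bf The market stays open.} By~\eqref{eq:high}, $\tot{v_t}\le\OPT/(4K)\le\rho/2$. So bidder $t$ earns no positive slack in the main auction. When it accepts the side offer, it pays at least
\[
(1-3\delta)\,\frac{\OPT-\tot{v_t}}{(1+2\eps)K}\ >\ \frac{\OPT}{2K}\ \ge\ 2\tot{v_t}.
\]
It receives the free share and the side offer with equal probability. If it accepted the offer for every $\theta$, its slack would be negative. So it declines for some $\theta$, which implies $\rho\le\tot{b_t}<(1-2\delta)(1+\delta)\tau(b)$. Consequently, for every $\theta$,
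\[
\rho_\theta\ <\ (1-2\delta)(1+\delta)^2\,\tau(b)\ \le\ \tau(b^\theta).
\]
The main auction therefore always chooses an outcome $x\ne0$, and $b^\theta\cdot x\ge\rho_\theta\,c(x)\ge K\rho$.\medskip

\noindent{\bf The winners pay almost their bids.} The outcome $x$ does not serve $\ell$. By~\eqref{eq:low},
\[
b^\theta\cdot x\ \le\ (1+\delta)\,\tau(b_{-\ell})\,c(x)\ \le\ (1+5\delta)\rho\,c(x).
\]
Hence $\Phi_{\rho_\theta}(b^\theta)\le5\delta\rho\,c(x)\le7\delta K\rho$. Before division by $\theta_i$, bidder $i$ is charged at least $b_i^\theta\cdot x_i-\Phi_{\rho_\theta}(b^\theta)$. So the main auction collects at least
\[
\frac{(1-7n\delta)K\rho}{1+\delta}\ \ge\ (1-\eps)K\rho.
\]
With~\eqref{eq:high}, this gives $\Rev\ge(1-2\eps)(1-\eps)(1-4\eps)\OPT\ge(1-7\eps)\OPT$.
\end{proof}

\section{An impossibility result for separate auctions}

\subsection{Intuition}
Our setting differs from that of the lower bound in~\cite{Mehta22} in more than the joint sale. We use exact equilibria, and we rely on either an announced role or a small bidder. We now show that these other differences do not account for a PoA near 1.

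Call an auction \emph{per-query} if each single-slot query is sold by a rule that sees only the bids on that query. The rule may depend on the announced seed and on the names of the query and the bidders, but not on which other queries exist. Such a rule cannot tell whether a bidder pays for a query because it values that query or because it has savings from another one. It should award the query in the first case and withhold it in the second.

\subsection{Proving the bound}
\begin{theorem}\label{thm:lower}
Let $n\ge2$, and consider a truthful per-query auction with an arbitrary announced seed. Suppose that, for every seed, each instance has a pure equilibrium, and a bidder who is alone in bidding on a query can win it with probability 1 at some finite bid. Then the PoA is at least $5/4$.
\end{theorem}
\begin{proof}
We construct two instances with a large parameter $L$. In both, each bidder $i\ge3$ has value 1 for a query of its own and no other values.\medskip

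\noindent{\bf The first instance.} Bidders 1 and 2 value only a shared query, at $2L$ and $L$ respectively. Fix a seed $\omega$ and a pure equilibrium, and let $y$ be the probability that bidder 2 wins this query. The welfare is at most $(2-y)L+n$, and bidder 1 pays at most $2L$ in total.\medskip

\noindent{\bf The second instance.} Add a new query. Bidder 1 now values only the new query, at $2L+\sqrt L$, and nobody else values it. Let $M(\omega)$ be a bid at which bidder 1, bidding alone, wins the new query with certainty. By truthfulness, any higher bid also wins with certainty and pays at most $M(\omega)$.

Keep all bids from the first equilibrium, and let bidder 1 bid $\max\{M(\omega),2L+\sqrt L\}$ on the new query. If $M(\omega)\le\sqrt L$, then bidder 1 is feasible and has its largest possible value. The other bidders face the same bids as before on the old queries, and gain nothing from the new one. So this is an equilibrium, with welfare at most $(2+y)L+\sqrt L+n$.\medskip

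\noindent{\bf Comparing the two.} Whenever $M(\omega)\le\sqrt L$, the worst equilibria of the two instances have a total welfare of at most $4L+\sqrt L+2n$. The probability of this event tends to 1 as $L\to\infty$. The two optima sum to $5L+o(L)$. So on one of the instances, the expected welfare of the worst equilibrium is at most a $\frac45+o(1)$ fraction of the optimum.
\end{proof}

For $n\ge3$ and large $L$, both instances contain a small bidder in the sense of Theorem~\ref{thm:anon}. The proof is also unchanged if both the existence assumption and the PoA refer only to pure equilibria in which nobody bids below value.

\end{document}
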